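\documentclass[11pt]{article}
\usepackage{fullpage,amsmath,amssymb,amsthm}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{definition}[theorem]{Definition}
\newtheorem*{known}{Theorem}
\numberwithin{equation}{section}
\DeclareMathOperator{\conv}{conv}
\DeclareMathOperator{\sgn}{sgn}
\DeclareMathOperator{\Bin}{Bin}
\DeclareMathOperator{\Poi}{Poi}
\newcommand{\R}{\mathbb{R}}
\newcommand{\pr}{\mathbb{P}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\Eq}{\mathcal{E}}
\newcommand{\Al}{\mathcal{R}}

\begin{document}

\title{Sharp stochastic Radon and Tverberg theorems for many classes,
with applications to one-vs-one logistic regression}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
We find the sharp threshold for the convex hulls of $m$ randomly labeled
classes in $\R^d$ to intersect pairwise. It is the same for every continuous
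distribution and holds for all relative sizes of $m$ and $d$. This extends
Cover's threshold to any number of classes. It also replaces the sufficient
condition of De Loera and Hogan for the existence of one-vs-one maximum
likelihood estimates by an asymptotically exact one, without their symmetry
assumption. For a point common to all the hulls, with $m\to\infty$, we find the
threshold for balanced distributions in arbitrary dimension and for arbitrary
continuous distributions in fixed dimension.
\end{abstract}

\section{Introduction}

In this paper we use stochastic convex geometry to determine how many randomly
labeled observations one-vs-one logistic regression requires. The statistical
conclusion comes first, and the geometry behind it follows in
Section~\ref{sec:geom}.

Binary logistic regression models a label $y\in\{-1,1\}$, given covariates
$x\in\R^d$, by
\[
\pr(y=1\mid x)=\bigl(1+e^{-\beta_0-\langle\beta,x\rangle}\bigr)^{-1}.
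\]
A \emph{maximum likelihood estimate} (MLE) of $(\beta_0,\beta)$ need not exist.
For data in general position, it exists exactly when the convex hulls of the two
classes intersect \cite{AA,Sil}. (In general position, a weakly separating
hyperplane can be perturbed to a strictly separating one.)

Suppose the covariates are i.i.d.\ from a \emph{continuous} distribution, by
which we mean one with a Lebesgue density, and the labels are uniform and
independent of them. For two classes, Cover \cite{Cover} showed that the MLE
appears at about $2d$ observations, whatever the distribution. Cand\`es and Sur
\cite{CS} found the corresponding transition for Gaussian covariates whose
labels follow a logistic model. De Loera and Hogan \cite{DH} let the number $m$
of classes grow. For a centrally symmetric distribution in fixed dimension, they
showed that on the order of $m\ln m\ln\ln m$ observations suffice for every pair
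of classes to have an MLE. Their method is to put the center of symmetry inside
all $m$ convex hulls.

Without symmetry, the natural substitute for the center is a deepest point in
the sense of Tukey \cite{Tukey}. The \emph{depth} of $p$ with respect to a
continuous distribution $D$ is the least mass of a closed half-space containing
$p$. We write $\alpha(D)$ for the maximal depth. By the centerpoint theorem,
$1/(d+1)\le\alpha(D)\le1/2$. The value $1/2$ occurs exactly when $D$ is
\emph{balanced} about some point, meaning that all hyperplanes through that
point bisect $D$.

\section*{Consequences of the geometric results}

One-vs-one regression fits a binary model to each of the $\binom m2$ pairs of
classes. We ask that all these MLEs exist, and that they survive the deletion of
any $t$ or fewer outliers.

Asymptotic statements refer to a sequence of problems in which all parameters,
and the distribution, may vary unless declared fixed. An event holds \emph{with
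high probability} (w.h.p.) if its probability tends to one. We call $k^*$ a
\emph{sharp threshold} for a property if, for each fixed $\epsilon\in(0,1)$, the
property holds w.h.p.\ when $k\ge(1+\epsilon)k^*$ and fails w.h.p.\ when
$k\le(1-\epsilon)k^*$.

\begin{theorem}[Sharp threshold for one-vs-one regression]\label{thm:mle}
Let $m\ge2$, $d\ge1$ and $t\ge0$ be integers with
\begin{equation}\label{eq:regime}
d+t+\ln m\to\infty,\qquad \min\{d,t\}=o(d+t+\ln m).
\end{equation}
Draw $k$ points independently from any continuous distribution on $\R^d$, and
give them independent uniform labels from $\{1,\dots,m\}$. Let $\nu>d+t$ solve
\[
\nu-(d+t)-(d+t)\ln\frac{\nu}{d+t}=2\ln m .
\]
Then $k^*=m\nu$ is a sharp threshold for the property that every pair of classes
has an MLE after the deletion of any set of at most $t$ points.
\end{theorem}

If $t=0$, or if $d$ is fixed, then \eqref{eq:regime} says only that some
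parameter tends to infinity. So both parts of \cite[Theorem 1.1]{DH} are
covered. The factor $\ln\ln m$ and the symmetry assumption disappear, the
dimension may grow, and there is a matching converse. Table~\ref{tab} lists
special cases.

\begin{table}[ht]
\centering\small
\begin{tabular}{l|l|l}
\textbf{Regime}&\textbf{Earlier result}&\textbf{Sharp threshold $k^*$}\\\hline
$m=2$, $t=0$, $d\to\infty$&$2d$ \cite{Cover}&$2d$\\
$m,d$ fixed, $t\to\infty$&$mt$ \cite{Sob}&$mt$\\
$d$ fixed, $t=0$, $m\to\infty$&$O(m\ln m\ln\ln m)$, symmetric case \cite{DH}
 &$2m\ln m$\\
$d\sim\gamma\ln m$, $t=0$&&$\kappa\, m\ln m$\\
$t\sim\gamma\ln m$, $d$ fixed&&$\kappa\, m\ln m$\\
$\ln m=o(d)$, $t=0$&&$md$
\end{tabular}
\caption{Cases of Theorem~\ref{thm:mle}. Here $\kappa>\gamma$ solves
$\kappa-\gamma-\gamma\ln(\kappa/\gamma)=2$.}\label{tab}
\end{table}

Sufficiency in Theorem~\ref{thm:mle} is a union bound based on Cover's formula.
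The main work is the converse when $d$ and $\ln m$ are comparable. There the
threshold exceeds both $md$, which one pair of classes gives, and $2m\ln m$,
which one fixed hyperplane gives. A large expected number of separable pairs is
not enough, because the expectation could come from classes too unusual to occur
among $m$ samples. We rule this out for every continuous distribution. We make
no claim when $d$ and $t$ are both of order $d+t+\ln m$.

Our results also settle the performance of the random coloring algorithm for
Tverberg partitions discussed in \cite{Sob,DH}. For $k$ points from a fixed
continuous distribution $D$, it succeeds w.h.p.\ with
$(1-\epsilon)\alpha(D)k/\ln k$ colors and fails w.h.p.\ with
$(1+\epsilon)\alpha(D)k/\ln k$ colors (Theorem~\ref{thm:depth}). The guarantee
in \cite{DH} is of order $k/(\ln k\ln\ln k)$ and is for balanced $D$.

The geometric theorems are stated in Section~\ref{sec:geom} and proved in
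Section~\ref{sec:proofs}.

\section{Geometric methods: stochastic Radon and Tverberg theorems}
\label{sec:geom}

A partition of a point set into $m$ colors is \emph{Tverberg} if the $m$ convex
hulls have a common point. For $m=2$ it is called \emph{Radon}.

\begin{known}[Tverberg 1966 \cite{Tv}]
Any $(m-1)(d+1)+1$ points of $\R^d$ admit a Tverberg partition into $m$ colors.
\end{known}

One-vs-one regression depends on a weaker property.

\begin{definition}
A partition is \emph{pairwise Radon with tolerance $t$} if, after the deletion
of any set of at most $t$ points, the convex hulls of every two colors
intersect. When $t=0$ we simply say \emph{pairwise Radon}.
\end{definition}

\subsection*{Earlier stochastic Tverberg theorems}

We use the two models of \cite{DH}. Throughout, $D$ is a continuous distribution
on $\R^d$. The \emph{equi-partition} $\Eq_{m,n,D}$ has $n$ points in each of $m$
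colors, all drawn independently from $D$. The \emph{random allocation}
$\Al_{m,k,D}$ has $k$ independent points from $D$ with independent uniform
colors. Put
\[
\Phi(N,d)=\sum_{i=0}^d\binom Ni,\qquad
w_{n,d}=\pr\bigl(\Bin(n-1,\tfrac12)\le d-1\bigr),\qquad w_{0,d}=1 .
\]
Our proofs use the following two results.

\begin{known}[Cover 1965 \cite{Cover}]
Of the $2^N$ red-blue colorings of $N\ge1$ points in general position in $\R^d$,
exactly $2\Phi(N-1,d)$ have disjoint convex hulls.
\end{known}

\begin{known}[Wendel 1962 \cite{Wen}; Wagner and Welzl 2001 \cite{WW}]
For every $p\in\R^d$, the convex hull of $n$ independent points from $D$ misses
$p$ with probability at least $w_{n,d}$. Equality holds if $D$ is balanced
about $p$.
\end{known}

Sober\'on \cite{Sob} studied random colorings of arbitrary point sets, including
versions in which only a few hulls at a time must meet. For fixed $m$ and $d$,
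he showed that $(1+o(1))mt$ points give tolerance $t$. Building on his approach,
Dutta and Pisula \cite{DP} showed that $O(m^2d\ln m)$ points suffice for a
random coloring to be Tverberg with probability at least $1/2$; see also
\cite{FD}. Hayakawa, Lyons and Oberhauser \cite{HLO} bounded the probability
that one random hull contains a given point in terms of the depth of that point.
The closest result to ours is the following.

\begin{known}[De Loera and Hogan 2019 \cite{DH}]
If $D$ is balanced, then
$\pr(\Eq_{m,n,D}\text{ is Tverberg})\ge(1-w_{n,d})^m$. For fixed balanced $D$
and $m\to\infty$, the value $n=\log_2m$ is a sharp threshold for $\Eq_{m,n,D}$
to be Tverberg, and $\Al_{m,k,D}$ is Tverberg w.h.p.\ if
$k\gg m\log_2m\ln\ln m$.
\end{known}

\subsection*{New stochastic geometric theorems}

For $x>2a\ge0$ define the binomial and Poisson rate functions
\[
I(x,a)=a\ln\frac{2a}x+(x-a)\ln\frac{2(x-a)}x,\qquad
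J(x,a)=\frac x2-a+a\ln\frac{2a}x,
\]
with $0\ln0=0$, and set $I=J=0$ for $0\le x\le2a$. Both functions are continuous
and homogeneous of degree one. For $x\ge2a$ they increase strictly to infinity
in $x$. For $m\ge2$, define $n^*(a,m)$ and $\nu^*(a,m)$ by
\[
I(n^*,a)=\ln m,\qquad J(\nu^*,a)=\ln m .
\]
If $a=o(\ln m)$, then $n^*\sim\log_2m$ and $\nu^*\sim2\ln m$. If $\ln m=o(a)$,
then $n^*\sim\nu^*\sim2a$.

Our central estimate says that a single distribution-free quantity controls
pairwise intersection.

\begin{theorem}[Stochastic pairwise Radon theorem]\label{thm:pair}
There is an absolute constant $C$ such that, for all $m\ge2$, all $n\ge d\ge1$
and every continuous $D$, the number $\Lambda=me^{-I(n,d/2)}$ satisfies
\[
1-3n\Lambda^2\ \le\ \pr(\Eq_{m,n,D}\text{ is pairwise Radon})\ \le\
\frac{e^{Cn^{3/4}}}{\Lambda}.
\]
\end{theorem}

\begin{theorem}[Pairwise Radon threshold with tolerance]\label{thm:pairthr}
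Assume \eqref{eq:regime} and put $a=(d+t)/2$. For arbitrary continuous $D$, being
pairwise Radon with tolerance $t$ has sharp threshold $n=n^*(a,m)$ in
$\Eq_{m,n,D}$ and sharp threshold $k=m\nu^*(a,m)$ in $\Al_{m,k,D}$.
\end{theorem}

For Tverberg partitions, we show that little is lost by trying only the best
fixed candidate for the common point.

\begin{theorem}[Stochastic Tverberg theorem for all distributions]\label{thm:tv}
Let $w$ be the infimum over $p\in\R^d$ of the probability that the convex hull
of $n$ independent points from $D$ misses $p$. Then
\[
(1-w)^m\le\pr(\Eq_{m,n,D}\text{ is Tverberg})\le\frac{d+1}{(m+1)w}.
\]
For $m\ge d$ the probability is also at most $\binom md(1-w)^{m-d}$. Moreover
$w\ge w_{n,d}$, with equality for balanced $D$.
\end{theorem}

\begin{theorem}[Tverberg threshold for balanced distributions]\label{thm:tvthr}
Let $m\to\infty$ and let $D$ be balanced.
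\begin{enumerate}
\item For arbitrary $d=d(m)$, being Tverberg has sharp threshold $n=n^*(d,m)$ in
$\Eq_{m,n,D}$ and sharp threshold $k=m\nu^*(d,m)$ in $\Al_{m,k,D}$.
\item Let $d$ be fixed, and write
\[
n=\log_2m+(d-1)\log_2\log_2m+\omega
\quad\text{or}\quad
k=2m\bigl(\ln m+(d-1)\ln\ln m+\omega\bigr),
\]
according to the model. The partition is Tverberg w.h.p.\ if $\omega\to+\infty$,
and w.h.p.\ it is not Tverberg if $\omega\to-\infty$.
\end{enumerate}
In both parts, the negative statements hold for every continuous $D$.
\end{theorem}

Part 2 narrows the window of \cite{DH} from $o(\ln m)$ points per color to
$O(1)$. It also shows that the dimension enters in the second-order term.

\begin{theorem}[Tverberg threshold without balance]\label{thm:depth}
Fix a continuous distribution $D$, put $\alpha=\alpha(D)$, and let $m\to\infty$.
Being Tverberg has sharp threshold $n=\ln m/\ln\frac1{1-\alpha}$ in
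$\Eq_{m,n,D}$ and sharp threshold $k=\alpha^{-1}m\ln m$ in $\Al_{m,k,D}$.
\end{theorem}

\noindent\textbf{Remark.} Theorem~\ref{thm:mle} cannot be obtained by finding a
point common to all the hulls. For a fixed unbalanced $D$, a common point needs
more data by a factor $1/(2\alpha)>1$. For balanced $D$ with $m\to\infty$ and
$\ln m=o(d)$, it needs twice as much.

\section{Proofs of the stochastic results}\label{sec:proofs}

We ignore null events, so samples are in general position. The pairwise Radon
and Tverberg properties are \emph{monotone}: they persist when points are added
to the colors and when whole colors are discarded. We use the Chernoff bounds
\begin{equation}\label{eq:chernoff}
\pr\bigl(\Bin(n,\tfrac12)\le a\bigr)\le e^{-I(n,a)},\qquad
\pr\bigl(\Bin(k,\theta)\le a\bigr)\le e^{-J(2k\theta,a)}.
\end{equation}

We first attach certificates to separable pairs. They are the optimal bases of a
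linear program, and we count them in the manner of Clarkson and Shor \cite{CSh}.

Let $d\ge2$ and write $x=(x',x_d)\in\R^{d-1}\times\R$. A set $Z$ of $d$ sample
points spans a hyperplane $H_Z$, which is the graph of an affine function
$f_Z:\R^{d-1}\to\R$. There are unique coefficients $\lambda_z$, all nonzero,
with
\[
\sum_{z\in Z}\lambda_z=1,\qquad\sum_{z\in Z}\lambda_zz'=0 .
\]
Let $Z^+$ and $Z^-$ consist of the points with positive and negative
coefficients. Put $j(Z)=|Z^+|$, and let $v(Z)$ be the $D$-mass below $H_Z$.
Call $Z$ a \emph{basis} of an ordered pair $(A,B)$ of disjoint samples if
$Z^+\subseteq A$, $Z^-\subseteq B$, the set $A$ lies on or below $H_Z$, and $B$
lies on or above $H_Z$.

\begin{lemma}\label{lem:basis}
A pair $(A,B)$ has at most one basis. If it has one, then
$\conv A\cap\conv B=\varnothing$.
\end{lemma}

\begin{proof}
If $Z$ and $W$ are bases, then
\[
f_W(0)-f_Z(0)=\sum_{z\in Z}\lambda_z\bigl(f_W(z')-z_d\bigr),
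\]
and every term on the right is nonnegative. Exchanging $Z$ and $W$ shows that
the sum is zero. Hence $Z\subset H_W$, and $Z=W$ by general position.

Given a basis $Z$, let $g$ be the affine function with $g(z')=\sgn\lambda_z$ for
$z\in Z$. For small $\delta>0$, the graph of $f_Z+\delta g$ strictly separates
$A$ from $B$.
\end{proof}

The next lemma shows that a typical $Z$ treats the two colors almost equally.
That random hyperplanes split evenly in high dimension was shown by Devroye and
King \cite{DK}. In the plane, the link between such second moments and Radon
partitions appears in \cite{LVWW}.

\begin{lemma}\label{lem:var}
If $Z$ consists of $d\ge2$ independent points from $D$, then
\[
\E\bigl(2j(Z)-d\bigr)^2\le d,\qquad \E\bigl(2v(Z)-1\bigr)^2\le\frac1{d+1}.
\]
\end{lemma}

\begin{proof}
Write $Z=\{z_1,\dots,z_d\}$, with coefficients $\lambda_1,\dots,\lambda_d$.
Condition on $z_3,\dots,z_d$, and let $g$ be a nonzero linear function on
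$\R^{d-1}$ vanishing at $z_3',\dots,z_d'$. Then
$\lambda_1g(z_1')+\lambda_2g(z_2')=0$, so
\[
\sgn(\lambda_1\lambda_2)=-\sgn g(z_1')\,\sgn g(z_2').
\]
The two signs on the right are conditionally i.i.d., so
$\E\sgn(\lambda_1\lambda_2)\le0$. Expanding the square of
$2j(Z)-d=\sum_i\sgn\lambda_i$ gives the first bound.

Now draw two further points $z_{d+1},z_{d+2}$. Let $(\mu_i)$ be the affine
dependence of all $d+2$ points. It is unique up to scale and has no zero entry.
By exchangeability, $\rho=\E\sgn(\mu_i\mu_l)$ is the same for all $i\ne l$, and
\[
0\le\E\Bigl(\sum_i\sgn\mu_i\Bigr)^2=(d+2)+(d+2)(d+1)\rho .
\]
The two new points lie on the same side of $H_Z$ exactly when
$\mu_{d+1}\mu_{d+2}<0$. Conditioning on $Z$ gives
$\E(2v(Z)-1)^2=-\rho\le1/(d+1)$.
\end{proof}

\begin{proof}[Proof of the lower bound in Theorem~\ref{thm:pair}]
Condition on the union of two colors. Its coloring is uniform among
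$\binom{2n}n\ge4^n/(2n+1)$ possibilities. By Cover's theorem and
\eqref{eq:chernoff}, the two hulls are disjoint with probability at most
\[
2(2n+1)4^{-n}\Phi(2n,d)\le2(2n+1)e^{-2I(n,d/2)}.
\]
Sum over the at most $m^2/2$ pairs.
\end{proof}

\begin{proof}[Proof of the upper bound in Theorem~\ref{thm:pair}]
Put $q=e^{-I(n,d/2)}$, so that $\Lambda=mq$. We may assume $\Lambda\ge1$. Choose
distinct colors $A_1,\dots,A_h,B_1,\dots,B_h$, where
$h=\lfloor m/2\rfloor\ge m/3$.

\emph{Small dimension.} Suppose $d\le100\sqrt n$, and fix a hyperplane bisecting
$D$. Some $A_i$ lies entirely on one side and some $B_l$ entirely on the other,
except with probability at most $2(1-2^{-n})^h\le6\cdot2^n/m$. This suffices,
because
\[
\ln(2^nq)\le\frac d2\ln\frac{2en}d=O(n^{3/4}).
\]

From now on $d>100\sqrt n$. Write $x\approx y$ if $|\ln(x/y)|=O(n/\sqrt d)$ with
an absolute constant, and note that $\sqrt n\le n/\sqrt d\le n^{3/4}$. Call $Z$
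\emph{central} if
\[
|j(Z)-d/2|\le\sqrt d\qquad\text{and}\qquad|v(Z)-1/2|\le1/\sqrt d .
\]
By Lemma~\ref{lem:var} and Markov's inequality, a random $Z$ is central with
probability at least $1/2$.

For $|i-d/2|\le\sqrt d$, $|v-1/2|\le1/\sqrt d$ and $0\le\ell\le n$, we have
\begin{equation}\label{eq:approx}
\binom ni\approx2^nq,\qquad\binom di\approx2^d,\qquad
v^\ell\approx(1-v)^\ell\approx2^{-\ell}.
\end{equation}
Indeed, let $\varphi(x)=x\ln\frac nx+(n-x)\ln\frac n{n-x}$. Then
$e^{\varphi(i)}/(n+1)\le\binom ni\le e^{\varphi(i)}$ and
$e^{\varphi(d/2)}=2^nq$. On $[0.4d,0.6d]$ we have
$|\varphi'(x)|=|\ln\frac{n-x}x|=O(n/d)$. This proves the first estimate. The
second is the same calculation with $d$ in place of $n$, and the third is
immediate.

\emph{First moment.} Let $A$ and $B$ be independent samples of size $n$, and let
$\pi$ be the probability that $(A,B)$ has a central basis. Choose $i$ indices in
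$A$ and $d-i$ in $B$, and condition on the resulting unordered set $Z$. The
points from $A$ are exactly $Z^+$ with probability
$\mathbf 1_{\{j(Z)=i\}}/\binom di$. The remaining points must then fall on their
prescribed sides of $H_Z$. Bases are unique, so with $j=j(Z)$ and $v=v(Z)$,
\begin{equation}\label{eq:first}
\pi=\E\left[\mathbf 1_{\{Z\text{ central}\}}
\frac{\binom nj\binom n{d-j}}{\binom dj}\,v^{n-j}(1-v)^{n-d+j}\right]
\approx\frac{(2^nq)^2}{2^d}\,2^{-(2n-d)}=q^2 .
\end{equation}

\emph{No class has too many partners.} We claim that, almost surely,
\begin{equation}\label{eq:degree}
\pr\bigl((A,B)\text{ has a central basis}\mid A\bigr)\le
\Delta:=\sum_{|i-d/2|\le\sqrt d}\frac{\binom ni}{\binom di}
\Bigl(\frac12+\frac1{\sqrt d}\Bigr)^{n-d}.
\end{equation}
Note that $\Delta\approx q$ by \eqref{eq:approx}. To prove the claim we compare
two sample sizes, a device used by Campi and Garatti \cite{CG} in scenario
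optimization.

Fix $A$ and an integer $i$ with $|i-d/2|\le\sqrt d$. Let $y_1,y_2,\dots$ be
independent points from $D$, and put $Y_\ell=\{y_1,\dots,y_\ell\}$. Let $G$ be
the event that $(A,Y_i)$ has a central basis $Z$ with $Z^-=Y_i$. On $G$ this
basis is unique, and we put $v=v(Z)$.

For $\ell\ge i$, the pair $(A,Y_\ell)$ has a central basis with negative part
$Y_i$ exactly when $G$ occurs and $y_{i+1},\dots,y_\ell$ lie above $H_Z$. By
Lemma~\ref{lem:basis}, different negative parts give disjoint events. Hence the
probability that $(A,Y_\ell)$ has a central basis with $|Z^-|=i$ is
\[
P_\ell=\binom\ell i\,\E\bigl[\mathbf 1_G\,(1-v)^{\ell-i}\bigr].
\]
Neither $G$ nor $v$ depends on $\ell$, and $i\le d\le n$. Therefore
\[
P_n\le\frac{\binom ni}{\binom di}\Bigl(\frac12+\frac1{\sqrt d}\Bigr)^{n-d}P_d .
\]
Since $P_d\le1$, summing over $i$ proves \eqref{eq:degree}. The same argument,
with $Z^+$ and $v$ in place of $Z^-$ and $1-v$, gives the bound $\Delta$ when we
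condition on $B$.

\emph{Second moment.} Let $X$ count the pairs $(A_i,B_l)$ that have a central
basis. Then $\E X=h^2\pi$. Pairs with no color in common are independent. By
\eqref{eq:degree}, two pairs with one color in common are both counted with
probability at most $\pi\Delta$. Thus
$\operatorname{Var}X\le h^2\pi+2h^3\pi\Delta$, and Chebyshev's inequality gives
\[
\pr(X=0)\le\frac1{h^2\pi}+\frac{2\Delta}{h\pi}
\le e^{O(n^{3/4})}\bigl(\Lambda^{-2}+\Lambda^{-1}\bigr)
\le\frac{e^{O(n^{3/4})}}\Lambda .
\]
By Lemma~\ref{lem:basis}, a pairwise Radon partition has $X=0$.
\end{proof}

We next bound the probability of a common point. The first bound below is an
instance of the sampling lemma of G\"artner and Welzl \cite{GW}. The second uses
the counting argument of Calafiore and Campi \cite{CC}.

\begin{lemma}\label{lem:helly}
Let $K_1,K_2,\dots$ be i.i.d.\ random polytopes in $\R^d$, possibly empty, with
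$\pr(p\notin K_1)\ge w>0$ for every $p$. Then
$\pr(K_1\cap\dots\cap K_m\ne\varnothing)$ is at most $(d+1)/((m+1)w)$. For
$m\ge d$ it is also at most $\binom md(1-w)^{m-d}$.
\end{lemma}

\begin{proof}
If finitely many polytopes intersect, the lexicographic minimum $p$ of their
intersection is already the minimum for some $d$ or fewer of them. This follows
from Helly's theorem, applied to the polytopes together with the convex set of
points lexicographically smaller than $p$. For a given $d$-subfamily with a
minimum, the other $m-d$ polytopes all contain that minimum with conditional
probability at most $(1-w)^{m-d}$. This proves the second bound.

Call $i\le m+1$ \emph{essential} if $\bigcap_{l\le m+1,\,l\ne i}K_l$ is nonempty
and its minimum is not in $K_i$. If all $m+1$ polytopes intersect, every
essential index belongs to a fixed subfamily of size at most $d$ that determines
the minimum. Otherwise, every essential index belongs to a fixed subfamily of
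size at most $d+1$ with empty intersection. By exchangeability and independence,
\[
w\,\pr(K_1\cap\dots\cap K_m\ne\varnothing)
\le\pr(m+1\text{ is essential})\le\frac{d+1}{m+1}.\qedhere
\]
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:tv}]
For the lower bound, ask that all the hulls contain a fixed $p$ and take the
supremum over $p$. The upper bounds are Lemma~\ref{lem:helly}. The last
assertion is the Wendel--Wagner--Welzl theorem.
\end{proof}

Lemma~\ref{lem:helly} says nothing when $m\le d$, so high dimensions need one
more tool. It combines Sarkaria's lifting \cite{Sar}, which Sober\'on \cite{Sob}
applied to random colorings, with a smoothing step as in \cite{HLO}.

\begin{lemma}\label{lem:few}
Fix $r\ge2$ and $c>0$. If $d\to\infty$ and $n\le(2-2/r-c)d$, then w.h.p.\
$\Eq_{r,n,D}$ is not Tverberg.
\end{lemma}

\begin{proof}
Let $k=\lceil r(2-2/r-c/2)d\rceil$. Every color of $\Al_{r,k,D}$ has at least
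$n$ points w.h.p., so by monotonicity it suffices to treat $\Al_{r,k,D}$. Denote
its hulls by $K_1,\dots,K_r$.

Let $u_1,\dots,u_r\in\R^{r-1}$ be the vertices of a regular simplex centered at
$0$. Lift a point $x$ of color $i$ to $(x,1)\otimes u_i\in\R^M$, where
$M=(r-1)(d+1)$. The $k$ lifted points are i.i.d.; let $Q$ be their convex hull.
Linear functionals on $\R^M$ correspond to tuples $(g_1,\dots,g_r)$ of affine
functions on $\R^d$ with $\sum_ig_i=0$. The value at the lift of a point $x$ of
color $i$ is $g_i(x)$.

Suppose that $p\in\bigcap_iK_i$ but $0\notin\operatorname{int}Q$. Then some
nonzero tuple has $g_i\ge0$ on $K_i$ for all $i$. Every $g_i$ must vanish at
$p$, so $g_i(x)=\langle b_i,x-p\rangle$, with the $b_i$ not all zero. For
$\delta>0$ the translates $K_i+\delta b_i$ have no common point $x$, since such
a point would give $0=\sum_ig_i(x)\ge\delta\sum_i|b_i|^2$. So $0$ is a boundary
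point of the convex set
\[
T=\Bigl\{(\tau_1,\dots,\tau_r)\in\R^{rd}:
\bigcap_i(K_i+\tau_i)\ne\varnothing\Bigr\}.
\]
This event has probability zero. Indeed, fix the coloring and any configuration.
The translations of the colors that produce the event form the Lebesgue null set
$\partial T$. By Fubini's theorem and translation invariance, the configurations
with $0\in\partial T$ form a Lebesgue null set, and $D$ has a density.

Thus $\pr(\Al_{r,k,D}\text{ is Tverberg})\le\pr(0\in\operatorname{int}Q)$. The
condition $0\in\operatorname{int}Q$ is open. Add independent Gaussian noise to
the lifted points, apply the Wagner--Welzl bound in $\R^M$, and let the noise
tend to zero. Fatou's lemma gives
\[
\pr(0\in\operatorname{int}Q)\le1-w_{k,M}
=\pr\bigl(\Bin(k-1,\tfrac12)\ge M\bigr).
\]
This tends to zero, because $(k-1)/2\le M-rcd/4$.
\end{proof}

We now prepare the passage to thresholds. Put $s=a+\ln m$ and suppose
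$s\to\infty$. For arguments of size $O(s)$, a change of $o(s)$ changes $I$ and
$J$ by $o(s)$, by continuity and homogeneity. For such arguments, Stirling's
formula gives
\begin{equation}\label{eq:ld}
\pr\bigl(\Bin(n,\tfrac12)\le y\bigr)=e^{-I(n,y)+o(s)},\qquad
\pr\bigl(\Poi(\nu)\le y\bigr)=e^{-J(2\nu,y)+o(s)}.
\end{equation}

Let $(F,x^*)$ be $(I,n^*)$ or $(J,\nu^*)$. As a function of $(a,L)$, where
$L=\ln m$, the root $x^*$ is homogeneous of degree one. It extends continuously
to $L=0$ by $x^*=2a$. Compactness of the segment $a+L=1$, $a,L\ge0$, shows that
$x^*=\Theta(s)$, and that for each $\epsilon\in(0,1)$ there is $c>0$ with
\begin{gather}
F\bigl((1+\epsilon)x^*,a\bigr)\ge\ln m+cs,\label{eq:above}\\
(1-\epsilon)x^*\le2a-cs\quad\text{or}\quad
F\bigl((1-\epsilon)x^*,a\bigr)\le\ln m-cs.\label{eq:below}
\end{gather}
For \eqref{eq:below}, note that $2a-(1-\epsilon)x^*>0$ when $L=0$, and
$L-F((1-\epsilon)x^*,a)>0$ when $L>0$. In proving limits we freely pass to
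subsequences on which one alternative holds throughout.

\begin{lemma}\label{lem:reduce}
Suppose that a monotone property satisfies the following for every fixed $c>0$,
along every subsequence.
\begin{itemize}
\item[(A)] There is a constant $r$, eventually at most $m$, such that the
property fails w.h.p.\ in $\Eq_{r,n,D}$ whenever $n\le2a-cs$.
\item[(B)] The property fails w.h.p.\ in $\Eq_{m',n,D}$ whenever $n=O(s)$ and
$\ln m'\ge I(n,a)+cs$.
\end{itemize}
Then it fails w.h.p.\ in $\Eq_{m,n,D}$ for $n\le(1-\epsilon)n^*(a,m)$, and in
$\Al_{m,k,D}$ for $k\le(1-\epsilon)m\nu^*(a,m)$.
\end{lemma}

\begin{proof}
The first conclusion follows from \eqref{eq:below}. For the second, put
$\nu=(1-\epsilon/2)\nu^*$. A $\Poi(m\nu)$ variable is at least $k$ w.h.p. So it
suffices to prove failure when the colors have independent $\Poi(\nu)$ sizes.
Apply \eqref{eq:below} with $\epsilon/2$.

If $\nu\le2a-cs$, then w.h.p.\ any fixed number of given colors have at most
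$2a-cs/2$ points each. Pad them with fresh points to that size, rounded down,
and use (A).

Otherwise $J(\nu,a)\le\ln m-cs$. We may assume $\nu\ge2a$, since raising $\nu$
to $2a$ only adds points and does not change $J(\nu,a)$. For $y=\nu/2+a$ we have
$2a\le y\le\nu$, and
\[
J(2\nu,y)+I(y,a)
=\Bigl(\nu-y+y\ln\frac y\nu\Bigr)
+\Bigl(a\ln\frac{2a}y+\frac\nu2\ln\frac\nu y\Bigr)=J(\nu,a).
\]
Let $n=\lceil y\rceil$. By \eqref{eq:ld}, the number of colors with at most $n$
points is binomial with mean
\[
me^{-J(2\nu,y)+o(s)}\ge e^{I(n,a)+cs-o(s)}.
\]
So w.h.p.\ there are at least $m'=\lceil e^{I(n,a)+cs/2}\rceil$ such colors.
Condition on the sizes, pad $m'$ of these colors to $n$ points each, and
use (B).
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:pairthr}]
\emph{Above the threshold.} By monotonicity we may take
$n=\lceil(1+\epsilon)n^*\rceil$ and $k=\lceil(1+\epsilon)m\nu^*\rceil$. Put
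$u=\min\{d,t\}=o(s)$ and $b=\max\{d,t\}=2a-u$.

A two-coloring of $N$ points that does not have tolerance $t$ differs from a
separable coloring in at most $t$ places. By Cover's theorem there are at most
$2\Phi(N,u)\Phi(N,b)$ such colorings. We use
$\Phi(N,i)\le\theta^{-i}(1+\theta)^N$, valid for $0<\theta\le1$. Choose
$\eta\to0$ so slowly that $u\ln(1/\eta)=o(s)$.

In the equi-partition, a given pair of colors fails with probability at most
\[
2(2n+1)\,\eta^{-u}(1+\eta)^{2n}\,4^{-n}\Phi(2n,b)\le e^{-2I(n,a)+o(s)}.
\]
In the random allocation, a given pair has $N\sim\Bin(k,2/m)$ points, colored
uniformly. Put $\nu=k/m$ and $\theta=b/\nu\le1$. The pair fails with probability
at most
\[
2\eta^{-u}\theta^{-b}\,\E\Bigl(\frac{(1+\eta)(1+\theta)}2\Bigr)^{N}
\le2\eta^{-u}\theta^{-b}e^{\nu(\theta-1+2\eta)}=e^{-2J(\nu,a)+o(s)}.
\]
By \eqref{eq:above}, both bounds are $o(m^{-2})$.

\emph{Below the threshold.} We check (A) with $r=2$, and (B). By
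\eqref{eq:regime} we may assume that either $d=o(s)$, or else $t=o(s)$ and
$d=\Theta(s)$.

Suppose $d=o(s)$, so that $a=t/2+o(s)$. Fix a hyperplane bisecting $D$. Call a
color \emph{low} if at most $t/2$ of its points are above the hyperplane, and
\emph{high} if at most $t/2$ are below it. Each of these events has probability
$\rho=\pr(\Bin(n,\frac12)\le t/2)$. A low color and a different high color
become separable after at most $t$ deletions. Among $m'$ colors, such a pair
exists with probability at least $1-2(1-\rho)^{\lfloor m'/2\rfloor}$. In case
(A), $\rho\to1$ by Chebyshev's inequality. In case (B), $m'\rho\to\infty$ by
\eqref{eq:ld}.

Suppose instead that $t=o(s)$ and $d=\Theta(s)$, so that $a=d/2+o(s)$. We show
failure even with tolerance zero. In case (A), eventually $n\le(1-c/4)d$, and
Lemma~\ref{lem:few} applies with $r=2$. In case (B), replace $n$ by
$\max\{n,d\}$, which does not change $I(n,d/2)$. Theorem~\ref{thm:pair} then
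bounds the probability of being pairwise Radon by
$e^{O(s^{3/4})-cs+o(s)}\to0$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:mle}]
By the criterion of \cite{AA,Sil}, the stated property is almost surely
equivalent to $\Al_{m,k,D}$ being pairwise Radon with tolerance $t$. (A pair
with an empty class counts as having no MLE.) The equation for $\nu$ is
$2J(\nu,(d+t)/2)=2\ln m$, so Theorem~\ref{thm:pairthr} applies.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:tvthr}]
For $N\ge0$ and $S_N\sim\Bin(N,\frac12)$ we have
\begin{equation}\label{eq:w}
\pr(S_N\le d-1)\le w_{N,d}\le
\min\bigl\{\pr(S_N\le d),\,2\pr(S_N\le d-1)\bigr\}.
\end{equation}
If $N\sim\Bin(k,1/m)$, then $S_N\sim\Bin(k,1/(2m))$. If $N\sim\Poi(\nu)$, then
$S_N\sim\Poi(\nu/2)$.

1. Take $a=d$. By \eqref{eq:w} and \eqref{eq:chernoff}, the hull of a given
color misses the center of balance with probability at most $e^{-I(n,d)}$ or
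$e^{-J(k/m,d)}$, according to the model. Above the threshold this is $o(1/m)$,
by \eqref{eq:above}.

Below the threshold we use Lemma~\ref{lem:reduce}. In case (A) we have
$d\ge cs/2\to\infty$ and $n\le(2-c)d$, so Lemma~\ref{lem:few} applies with any
fixed $r\ge\max\{2,4/c\}$. In case (B), \eqref{eq:ld} and \eqref{eq:w} give
$m'w_{n,d}\ge e^{cs-o(s)}$. Since $d\le s$, the upper bound in
Theorem~\ref{thm:tv} tends to zero.

2. By monotonicity we may assume $|\omega|\le\ln\ln m$. In the equi-partition,
$w_{n,d}=\Theta(n^{d-1}2^{-n})$, so $mw_{n,d}=\Theta(2^{-\omega})$. Both claims
follow from Theorem~\ref{thm:tv}.

In the random allocation, put $\nu=k/m$. By \eqref{eq:w}, the hull of a given
color misses the center with probability
$O(\nu^{d-1}e^{-\nu/2})=O(e^{-\omega}/m)$. This settles the case
$\omega\to+\infty$. For $\omega\to-\infty$, give the colors independent
$\Poi(\nu+1)$ sizes. Their total has mean $k+m$ and variance $o(m^2)$, so it
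exceeds $k$ w.h.p. Each hull now misses any given point with probability at
least
\[
\pr\bigl(\Poi(\tfrac{\nu+1}2)\le d-1\bigr)=\Theta(e^{-\omega}/m),
\]
and Lemma~\ref{lem:helly} applies. Balance was not used in any of the negative
statements.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:depth}]
Every point lies in a closed half-space of mass at most $\alpha$. So the hull of
$n$ points misses it with probability at least $(1-\alpha)^n$, and the hull of
$\Poi(\nu)$ points misses it with probability at least $e^{-\alpha\nu}$.
Lemma~\ref{lem:helly} now gives failure below both thresholds. For the random
allocation, we first pass to independent Poisson sizes with mean
$\nu=(1-\epsilon/2)\alpha^{-1}\ln m$.

For the other direction, let $p$ have depth $\alpha$. The following estimate is
of the kind proved in \cite{HLO}. If $N\ge d$ and
$p\notin\conv\{x_1,\dots,x_N\}$, then the cone generated by the vectors $x_i-p$
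is pointed and full-dimensional, so it has a facet. Thus some $d-1$ of the
points span with $p$ a hyperplane that has all the others on one side. Each side
has mass at most $1-\alpha$, so
\[
\pr\bigl(p\notin\conv\{x_1,\dots,x_N\}\bigr)
\le2\binom N{d-1}(1-\alpha)^{N-d+1}.
\]
Hence for each $\beta\in(0,\alpha)$ there is a constant $C'$ such that this
probability is at most $C'(1-\beta)^N$ for all $N\ge0$. The probability that
some hull misses $p$ is therefore at most $C'm(1-\beta)^n$ in the
equi-partition, and at most $C'me^{-\beta k/m}$ in the random allocation. Above
the thresholds, both tend to zero once $\beta$ is close enough to $\alpha$.
\end{proof}

\end{document}
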